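\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title[Trust the Increments]{Trust the Increments: A Short Regret Proof for Feedback-Manipulated Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a first-price auction with max-shilling feedback, a losing bidder is shown the larger of the highest real bid and an independent shill bid. Foscari, Tullii and Perchet bound the regret of learning to bid in this model by $\tO(\min\{T^{2/3},\rho^{1/4}\sqrt T\gamma^{-1/4}\})$, where $\gamma$ bounds the probability of a low shill bid from below and $\rho$ counts active bid regions. We give a short proof of this guarantee with a different algorithm. The learner keeps all distribution functions consistent with its data, and tosses a coin between the lowest and the most uncertain plausibly optimal bid. The analysis cuts the bids into $O(\gamma^{-1/2})$ cells. Losing reports determine the increments of the distribution function inside a cell, and wins and losses determine its level. The only external tool is Freedman's inequality. The proof also removes the factor $\rho^{1/4}$, the shape assumption on the real bids and the Lipschitz condition on the shill distribution.
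\end{abstract}

\maketitle

\section{Introduction}

A bidder in repeated first-price auctions learns about its competitors from what the auctioneer reports. If the highest competing bid is reported after each loss, the optimal regret is of order $\sqrt T$, up to logarithms. If only the outcome is reported, it is of order $T^{2/3}$. \citet{FTP} introduced a model between the two, in which the report is the maximum of the real bid and a shill bid with known distribution function $F_S$.

Their main theorem is the upper bound
\begin{equation}\label{eq:source}
R_T\le\tO\Big(\min\big\{T^{2/3},\ \rho^{1/4}\sqrt T\,\gamma^{-1/4}\big\}\Big).
\end{equation}
It assumes a reverse hazard rate condition on the real bids. It also assumes that, at every epoch of their algorithm, the active bids are covered by $\rho$ intervals on which $F_S\ge\gamma$ and $F_S$ has slope $O(\gamma)$. The learner is given neither $\gamma$ nor $\rho$, and keeps the $\tO(T^{2/3})$ guarantee when the conditions on $F_S$ fail.

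Their proof races two elimination procedures over epochs and dyadic guesses of $\gamma$. It controls a weighted least-squares estimator through a covariance matrix bound and the spectrum of a path Laplacian. We replace this machinery by a scalar second moment and an average over a cell.

\subsection{Contributions}

\begin{enumerate}
\item We give a short, self-contained proof that the regret \eqref{eq:source} is attainable without knowledge of $\gamma$ or $\rho$. The fallback rate comes from the same estimate at $\gamma=T^{-2/3}$. We use our own algorithm and make no claim about that of \citet{FTP}.
\item The result is stronger. There is no factor $\rho^{1/4}$, the real bids may have any distribution, and $F_S$ may jump. The condition $F_S\ge\gamma$ is needed only at the played and optimal bids, and each round in which it fails adds a constant to the bound.
\end{enumerate}

\subsection{Related work}

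The closest work is \citet{FTP}, and we know of no other proof of \eqref{eq:source}. We take from it the model, the debiasing of reports by $1/F_S$, and the idea of combining differences of debiased reports with win/loss outcomes. Our Lemma~\ref{lem:moments} is a two-point relative of their covariance computation. The scale $\sqrt\gamma$ of our cells already appears in their lower bound.

For truthful reports, \citet{HWZ} obtain $\tO(\sqrt T)$ regret. They bid the lowest surviving bid, use the monotonicity of the optimal bid in the value, and exploit the random order of the values. Our Lemma~\ref{lem:rank} adapts this argument. They also estimate the distribution function interval by interval. Playing the lowest surviving price was used earlier for reserve prices by \citet{CGM}. The $T^{2/3}$ rate under binary feedback is due to \citet{KL} for pricing and to \citet{BGMMS} for bidding.

Confidence sets of functions are standard in bandit theory. \citet{RV} bound regret by a sum of confidence widths, and our set of plausible bids is the disagreement set of \citet{FADLS}. What we add is the partition into cells and the width bound within a cell (Lemmas~\ref{lem:cover} and~\ref{lem:cell}).

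\subsection{Technical challenges}

The first task is to explain the exponent $1/4$. A debiased report has variance of order $1/\gamma$, which by itself suggests regret $\sqrt{T/\gamma}$. However, the variance of its increment between two bids is at most the increment of one monotone function with range $O(1/\gamma)$. Cut that range into $K$ equal parts. Inside each resulting cell, increments have variance $O(1/(\gamma K))$, so learning them costs about $\sqrt{T/(\gamma K)}$. One unknown level per cell remains, and learning these from wins and losses costs about $\sqrt{KT}$. The two costs balance at $K=\gamma^{-1/2}$.

The second difficulty is that the cells depend on $\gamma$ and on the unknown distribution. Our learner tests every interval, so cells appear only in the analysis.

The third is censoring: an increment can be measured only by bidding below it. The learner therefore makes the lowest plausible bid half of the time. As values arrive in random order, this places many earlier bids below a typical current bid.

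\medskip\noindent\textbf{Notation.}
Throughout, $T\ge2$ and $L=\log(2T^4)$. We use that $\sqrt{2L}\le L$ and $1+\sum_{j\le T}1/j\le L$.

\section{Model Setting}\label{sec:model}

In round $t=1,\dots,T$, a value $v_t\sim V$, a highest real bid $b_t\sim B$ and a shill bid $s_t\sim S$ are drawn in $[0,1]$. All draws are independent. The learner sees $v_t$ and bids $p_t\in[0,1]$. If $p_t\ge b_t$, it wins and earns $v_t-p_t$. Otherwise it earns nothing and sees $o_t=\max\{b_t,s_t\}$.

Write $F=F_B$ and $G=F_S$ for the distribution functions of $B$ and $S$. The learner knows only $G$ and $T$. For a function $H$, put $u_H(v,p)=(v-p)H(p)$. The regret is
\[
R_T=\E\sum_{t=1}^T\Big(\max_{p\in[0,1]}u_F(v_t,p)-u_F(v_t,p_t)\Big).
\]
The maximum is attained in $[0,v_t]$ by upper semicontinuity. Each summand is at most $1$, since $u_F(v,\cdot)$ takes values in $[v-1,v]$.

\subsection{What survives shilling}

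When $G(q)>0$, the learner can compute the debiased report
\[
Z_t(q)=\frac{\ind{p_t<b_t,\ o_t\le q}}{G(q)}.
\]
For a nondecreasing $H$ and bids $x<y$ with $G(x)>0$, define
\[
\sigma_H^2(x,y)=\frac{H(y)-H(x)}{G(y)}+\frac1{G(x)}-\frac1{G(y)}.
\]

\begin{lemma}\label{lem:moments}
Let $x<y$ and $G(x)>0$. Condition on the past, on $v_t$ and on a bid $p_t\le x$. Then $Z_t(y)-Z_t(x)$ has mean $F(y)-F(x)$, has variance at most $\sigma_F^2(x,y)$, and lies in an interval of length $1/G(x)$.
\end{lemma}

The computation is in Appendix~\ref{app:model}. It uses only that the events defining $Z_t(x)$ and $Z_t(y)$ are nested.

\section{Upper bound}\label{sec:upper}

\subsection{Two properties of the utility curve}

We need no shape restriction. Two standard facts, proved in Appendix~\ref{app:shape}, suffice.

\begin{lemma}\label{lem:shape}
Let $H$ be nondecreasing with values in $[0,1]$.
\begin{enumerate}
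\item[(a)] If $p\le v$ and $p\le q$, then $u_H(v,q)\ge u_H(v,p)-(q-p)$.
\item[(b)] The smallest maximizer of $u_H(v,\cdot)$ on a fixed finite set is nondecreasing in $v$.
\end{enumerate}
\end{lemma}

\subsection{The algorithm}

Let $P=\{1/T,2/T,\dots,1\}$. The learner bids on a subgrid that is coarse where reports are almost always masked:
\[
Q=\big\{k/T\in P:\ G(k/T)\ge T^{-2/3}\ \text{ or }\ k\equiv1 \bmod \lceil T^{2/3}\rceil\big\}.
\]
The set $Q$ contains $1/T$ and $1$, its gaps are at most $2T^{-1/3}$, and at most $2T^{1/3}$ of its points have $G<T^{-2/3}$.

A nondecreasing $H:Q\to[0,1]$ \emph{passes the tests after round $t$} if, for all $x\le y$ in $Q$,
\begin{align}
\Big|\sum_{i\le t:\ x\le p_i\le y}\big(\ind{b_i\le p_i}-H(p_i)\big)\Big|
&\le\sqrt{2Ln}+2L,\label{eq:level}\\
\Big|\sum_{i\le t:\ p_i\le x}\big(Z_i(y)-Z_i(x)-H(y)+H(x)\big)\Big|
&\le\sqrt{2Ln}\,\sigma_H(x,y)+\frac{2L}{G(x)}.\label{eq:incr}
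\end{align}
In each line, $n$ is the number of terms in the sum. Test \eqref{eq:incr} is imposed only when $x<y$ and $G(x)>0$.

The learner maintains a set $\cC_t$ of candidates for $F$. This defines the \emph{plausible bids} for a value $v$ and the \emph{width} at a bid $q$:
\[
A_t(v)=\bigcup_{H\in\cC_t}\argmax_{q\in Q}u_H(v,q),
\qquad
w_t(q)=\sup_{H,H'\in\cC_t}|H(q)-H'(q)|.
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
Let $\cC_1$ be the set of all nondecreasing functions $Q\to[0,1]$\;
\For{$t=1,\dots,T$}{
Observe $v_t$ and toss a fair coin\;
On heads, bid $p_t=\min A_t(v_t)$\;
On tails, bid the smallest maximizer $p_t$ of $w_t$ on $A_t(v_t)$\;
Let $\cC_{t+1}$ be the set of members of $\cC_t$ that pass the tests after round $t$ (if there are none, let $\cC_{t+1}=\cC_t$)\;
}
\caption{Lowest or widest}\label{alg}
\end{algorithm}

Test \eqref{eq:incr} is a convex constraint on the single number $H(y)-H(x)$, so it confines that number to an interval. Hence $\cC_t$ is a polytope, and $A_t(v)$ and $w_t$ are given by linear programs of size polynomial in $T$.

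\medskip\noindent\textbf{The shill level.}
As in \citet{FTP}, the fast rate requires low shill bids to be likely enough at the bids that matter during the run. Let $p_t^\star$ be the largest maximizer of $u_F(v_t,\cdot)$ on $P$, and let
\[
M_\gamma=\E\,\#\big\{t\le T:\ G(p_t)<\gamma\ \text{ or }\ G(p_t^\star)<\gamma\big\}.
\]
The following theorem is proved in Appendix~\ref{app:theorem}.

\begin{theorem}[Upper bound]\label{thm}
There is an absolute constant $C$ such that, for all distributions $V,B,S$ on $[0,1]$ and all $\gamma\in(0,1]$, Algorithm~\ref{alg} satisfies
\[
R_T\le\min\Big\{CL^4\,T^{2/3},\ \ CL^4\sqrt T\,\gamma^{-1/4}+5M_\gamma\Big\}.
\]
\end{theorem}

\begin{corollary}
Under the hypotheses of the upper bound of \citet[Section~3]{FTP}, Algorithm~\ref{alg} satisfies \eqref{eq:source}, even without the factor $\rho^{1/4}$. If those hypotheses fail, it still has regret $\tO(T^{2/3})$.
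\end{corollary}

\begin{proof}
The hypotheses require $G\ge\gamma$ at the active grid bids of every epoch, for every value $v$ in an evenly spaced grid of $T$ values. The active bids for $v$ lie in $[0,v]$, and the smallest grid value is at most $1/T$. So $G(1/T)\ge\gamma$, which gives $G\ge\gamma$ on $P$ and $M_\gamma=0$. Both claims now follow from Theorem~\ref{thm}.
\end{proof}

\section{Conclusion}

The rate $\sqrt T\gamma^{-1/4}$ is the cost of a bandit problem with $\gamma^{-1/2}$ arms, one for each cell. Seen this way, the upper bound needs no epochs, no guess of $\gamma$ and no geometry of active regions. We have not optimized the power of the logarithm.

We do not reprove the lower bound of \citet[Section~4]{FTP}. Their construction, with the low shill bid placed at $0$, has $G(0)=\gamma$ and forces regret $\Omega(\min\{T^{2/3},\sqrt T\gamma^{-1/4}\})$. Its real bids have an atom at $1$, which Theorem~\ref{thm} allows. Up to logarithms, this is therefore the minimax rate over all instances with $G(0)\ge\gamma$, whatever the number of active regions.

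\appendix

\section{Proofs of Section~\ref{sec:model}}\label{app:model}

\subsection{Proof of Lemma~\ref{lem:moments}}

Drop the index $t$. For $q\ge p$, the event in $Z(q)$ is $\{p<b\le q,\ s\le q\}$. It has probability $(F(q)-F(p))G(q)$ and increases with $q$. Hence, for $q\in\{x,y\}$,
\[
\E Z(q)=F(q)-F(p),\qquad
\E Z(q)^2=\frac{F(q)-F(p)}{G(q)},\qquad
\E Z(x)Z(y)=\frac{F(x)-F(p)}{G(y)}.
\]
The first identity gives the mean. The other two give
\[
\E\big(Z(y)-Z(x)\big)^2=\frac{F(y)-F(x)}{G(y)}+\big(F(x)-F(p)\big)\Big(\frac1{G(x)}-\frac1{G(y)}\Big)\le\sigma_F^2(x,y).
\]
Finally, the possible values of $Z(y)-Z(x)$ are $\frac1{G(y)}-\frac1{G(x)}\le0\le\frac1{G(y)}$.\qed

\section{Proofs of Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:shape}}\label{app:shape}

For (a), write $u_H(v,q)=(v-p)H(q)-(q-p)H(q)$ and use $H(p)\le H(q)\le1$. For (b), let $p$ be the smallest maximizer at $v$. For $q>p$, the difference $u_H(\cdot,q)-u_H(\cdot,p)$ is affine with slope $H(q)-H(p)\ge0$, and is nonpositive at $v$. So no bid above $p$ beats $p$ at a smaller value.\qed

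\subsection{Proof of Theorem~\ref{thm}}\label{app:theorem}

We first reduce the regret to the widths at the played bids, and then sum these widths cell by cell.

\medskip\noindent\emph{Step 1: $F$ passes the tests.}
We use the following inequality \citep[Theorem~1.6]{Fr}. Let $(\xi_i)$ be martingale differences with $|\xi_i|\le c$, and let $W_t$ be the sum of the first $t$ conditional variances. Then, for $a,\nu>0$,
\[
\Pr\Big(\exists t:\ \sum_{i\le t}\xi_i\ge a\ \text{ and }\ W_t\le\nu\Big)\le\exp\Big(-\frac{a^2}{2(ca+\nu)}\Big).
\]
For $a=\sqrt{2L\nu}+2cL$, the right side is at most $e^{-L}$.

When $H=F$, the sums in the tests are martingales in $t$, because $p_i$ is chosen before $b_i$ and $s_i$ are used. For each $n\in\{1,\dots,T\}$ and each sign, apply the inequality to \eqref{eq:level} with $c=1$ and $\nu=n$. By Lemma~\ref{lem:moments}, it applies to \eqref{eq:incr} with $c=1/G(x)$ and $\nu=n\sigma_F^2(x,y)$ (if $\sigma_F(x,y)=0$, that sum vanishes almost surely). There are at most $|Q|^2\le T^2$ tests. So the event $\cE$ that $F$ passes the tests after every round satisfies
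\[
\Pr(\cE^c)\le2T^3e^{-L}=1/T.
\]
On $\cE$, we have $F\in\cC_t$ for all $t$, and every $H\in\cC_t$ passes the tests after round $t-1$.

\medskip\noindent\emph{Step 2: from regret to widths.}
Let $q_t$ maximize $u_F(v_t,\cdot)$ on $Q$, and let $\delta_t=\max_{p\in[0,1]}u_F(v_t,p)-u_F(v_t,q_t)$ be the rounding loss. On $\cE$, the bid $q_t$ is plausible. The bid $p_t$ is optimal on $Q$ for some $H\in\cC_t$, so on $\cE$
\[
u_F(v_t,q_t)-u_F(v_t,p_t)\le|F(q_t)-H(q_t)|+|H(p_t)-F(p_t)|\le2\max_{q\in A_t(v_t)}w_t(q).
\]
A widest plausible bid is played on tails, so $\E\max_{q\in A_t(v_t)}w_t(q)\le2\,\E\,w_t(p_t)$. The event $\cE^c$ contributes at most $1$ to the regret. Therefore
\begin{equation}\label{eq:reduction}
R_T\le1+\E\sum_t\delta_t+4\,\E\sum_tw_t(p_t).
\end{equation}

\medskip\noindent\emph{Step 3: summing the widths.}
Fix $\gamma\in[T^{-2/3},1]$ and put $\Lambda=\sqrt T\gamma^{-1/4}$. In this range, $1\le1/\gamma\le\Lambda$. A \emph{cell} is a set $I$ of consecutive points of $Q$ such that every pair $x<y$ in $I$ satisfies
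\[
G(x)\ge\gamma\qquad\text{and}\qquad\sigma_F^2(x,y)\le\gamma^{-1/2}.
\]
In particular, any single point of $Q$ is a cell. The \emph{rank} of the bid in round $t$ is $r_t=\#\{i\le t:p_i\le p_t\}\ge1$. The next three lemmas are proved in Appendix~\ref{app:aux}.

\begin{lemma}[Few cells]\label{lem:cover}
The set $\{q\in Q:G(q)\ge\gamma\}$ is a disjoint union of at most $4\gamma^{-1/2}$ cells.
\end{lemma}

\begin{lemma}[Widths in one cell]\label{lem:cell}
On $\cE$, if a cell $I$ receives $N$ bids in total, then
\[
\sum_{t:\,p_t\in I}w_t(p_t)\le28L\sqrt N+30L^2\Lambda\sum_{t:\,p_t\in I}\frac1{r_t}.
\]
\end{lemma}

\begin{lemma}[Ranks]\label{lem:rank}
$\E\sum_{t\le T}1/r_t\le2L^2$.
\end{lemma}

Let $U$ be a fixed disjoint union of $K\le6\gamma^{-1/2}$ cells. Sum Lemma~\ref{lem:cell} over these cells, then use Cauchy--Schwarz and Lemma~\ref{lem:rank}. Since $\cE^c$ contributes at most $1$, we get
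\begin{equation}\label{eq:widths}
\E\sum_{t:\,p_t\in U}w_t(p_t)\le28L\sqrt{KT}+60L^4\Lambda+1\le130L^4\Lambda.
\end{equation}

\medskip\noindent\emph{Step 4: the two rates.}
First take $\gamma=T^{-2/3}$, so that $\Lambda=T^{2/3}$. The cells of Lemma~\ref{lem:cover} miss at most $2T^{1/3}=2\gamma^{-1/2}$ points of $Q$, and each of these points is a cell. So \eqref{eq:widths} holds for $U=Q$. Rounding an optimal bid up to $Q$ gives $\delta_t\le2T^{-1/3}$ by Lemma~\ref{lem:shape}(a). Then \eqref{eq:reduction} gives
\[
R_T\le523L^4T^{2/3}.
\]
This is the first bound of the theorem, and it implies the second when $\gamma<T^{-2/3}$.

For $\gamma\ge T^{-2/3}$, take $U=\{q\in Q:G(q)\ge\gamma\}$. In a round not counted by $M_\gamma$, we have $p_t\in U$ and $p_t^\star\in Q$. The latter gives $\delta_t\le1/T$, by rounding an optimal bid up to $P$. In any other round, $\delta_t+4w_t(p_t)\le5$. So \eqref{eq:reduction} and \eqref{eq:widths} give
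\[
R_T\le2+520L^4\sqrt T\gamma^{-1/4}+5M_\gamma.
\]
The theorem follows with $C=523$.\qed

\subsection{Proofs of the auxiliary lemmas}\label{app:aux}

\subsubsection{Proof of Lemma~\ref{lem:cover}}

On the set $\{G\ge\gamma\}$, the function $\Phi=F/\gamma-1/G$ is nondecreasing and takes values in $[-1/\gamma,1/\gamma]$. For $x<y$ in this set, $\sigma_F^2(x,y)\le\Phi(y)-\Phi(x)$. So the level sets of $\lfloor\sqrt\gamma\,\Phi\rfloor$ in $Q$ are cells. There are at most $2\gamma^{-1/2}+2\le4\gamma^{-1/2}$ of them.\qed

\subsubsection{Proof of Lemma~\ref{lem:cell}}

Let $t_1<\dots<t_N$ be the rounds with a bid in $I$. Fix $t=t_j$ and $H\in\cC_t$, and put $D=H-F$. Both $H$ and $F$ pass the tests after round $t-1$. We show that $D$ is nearly constant over the bids made in $I$, and that its average over them is small.

Let $x<y$ in $I$. Put $n=\#\{i<t:p_i\le x\}$ and $d=|D(y)-D(x)|$. Then $d\le1$, since the increments of $H$ and $F$ lie in $[0,1]$, and $\sigma_H^2(x,y)\le\gamma^{-1/2}+d/\gamma$. The sums in \eqref{eq:incr} for $H$ and for $F$ differ by $nd$ in absolute value. So
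\[
nd\le2\sqrt{2Ln}\,\gamma^{-1/4}+\sqrt{\frac{2Lnd}\gamma}+\frac{4L}\gamma
\le2L\Lambda+\frac{nd}2+\frac{5L}\gamma,
\]
where we used $n\le T$ and the AM--GM inequality. Since $1/\gamma\le\Lambda$, we get $nd\le14L\Lambda$, and hence $d\le15L\Lambda/(n+1)$.

Apply this to $\{x,y\}=\{p_{t_k},p_t\}$, where $k<j$ and $p_{t_k}\ne p_t$. If $x=p_t$, then $n+1=r_t$. If $x=p_{t_k}$, then $n\ge r_{t_k}$. Equal bids have equal values of $D$, so for every $k\le j$
\begin{equation}\label{eq:flat}
|D(p_t)-D(p_{t_k})|\le15L\Lambda\Big(\frac1{r_t}+\frac1{r_{t_k}}\Big).
\end{equation}

Next, compare \eqref{eq:level} for $H$ and for $F$, with $x=\min I$ and $y=\max I$. Adding the current term $|D(p_t)|\le1$ gives
\begin{equation}\label{eq:mean}
\Big|\sum_{k\le j}D(p_{t_k})\Big|\le2\sqrt{2Lj}+4L+1\le7L\sqrt j.
\end{equation}

Average \eqref{eq:flat} over $k\le j$ and use \eqref{eq:mean}. This bounds $|H(p_t)-F(p_t)|$ uniformly over $H\in\cC_t$, and the width is at most twice that bound:
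\[
w_{t_j}(p_{t_j})\le\frac{14L}{\sqrt j}+30L\Lambda\Big(\frac1{r_{t_j}}+\frac1j\sum_{k\le j}\frac1{r_{t_k}}\Big).
\]
Sum over $j\le N$. The first terms total at most $28L\sqrt N$. In the brackets, each $1/r_{t_k}$ receives total weight at most $1+\sum_{j\le T}1/j\le L$.\qed

\subsubsection{Proof of Lemma~\ref{lem:rank}}

Call a round \emph{low} if its coin shows heads, and fix $t$. If $i<t$ is low and $v_i\le v_t$, then
\[
p_i=\min A_i(v_i)\le\min A_t(v_i)\le\min A_t(v_t)\le p_t,
\]
by $\cC_t\subseteq\cC_i$ and Lemma~\ref{lem:shape}(b). Hence $r_t\ge m$, where $m=1+\#\{\text{low }i<t:v_i\le v_t\}$.

For $i\le t$, let $a_i=1/\#\{\text{low }k\le t:v_k\le v_i\}$ if $i$ is low, and $a_i=0$ otherwise. Sorting the low rounds by value shows that $\sum_{i\le t}a_i\le\sum_{j\le t}1/j\le L$, with or without ties. The pairs (value, coin) are i.i.d., so all the $a_i$ have the same mean, which is at most $L/t$. Finally, $a_t=\ind{t\text{ is low}}/m$, and the coin of round $t$ is independent of $m$. So
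\[
\E[1/r_t]\le\E[1/m]=2\,\E\,a_t\le2L/t.
\]
Summing over $t$ proves the lemma.\qed

\end{document}
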